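\documentclass[reqno,12pt]{amsart}

\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The embedding theorem for connected neural codes]{The Embedding Theorem for Connected Neural Codes: A Corrected Statement and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mulas and Tran stated that a connected neural code has minimal embedding dimension at most three, with dimension one detected by a bipartite graph and dimension two by a planar graph. We give a short, self-contained proof of their theorem after making two corrections. The planarity criterion is proved for realizations whose graph is finite. The criterion for dimension one needs an extra connectivity condition when the intervals are all open or all closed. Examples show that the theorem is false if either correction is omitted.
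\end{abstract}

\maketitle

\section{Introduction}

Let $\cU=(U_1,\dots,U_n)$ be a tuple of subsets of $\R^d$, regarded as the receptive fields of $n$ neurons \cite{ring}. A point $x\in\R^d$ has the \emph{codeword}
\[
\sigma(x)=\{i\in[n]: x\in U_i\},
\]
and the codewords of all points form the \emph{code} of $\cU$. We consider codes $\cC\subseteq 2^{[n]}$ with $\emptyset\in\cC$. A \emph{realization} of $\cC$ is a tuple of connected sets, all open or all closed, whose code is $\cC$. A code that has a realization is \emph{connected}. Empty sets and empty graphs count as connected.

The \emph{atoms} of $\cU$ are the sets $A_\sigma=\{x:\sigma(x)=\sigma\}$. We call the connected components of the atoms with $\sigma\neq\emptyset$ \emph{pieces}. Two disjoint sets are \emph{adjacent} if one of them meets the closure of the other. The \emph{graph} $\G(\cU)$ is the adjacency graph of the pieces, and we call $\cU$ \emph{finite} if this graph is finite. The \emph{minimal embedding dimension} $d^\ast(\cC)$ is the least $d\geq1$ such that $\cC$ has a finite realization in $\R^d$.

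Two further graphs depend only on the code. The \emph{containment graph} has the nonempty codewords as vertices, and joins two of them if they are comparable under inclusion. A set of nonempty codewords is \emph{linked} if it induces a connected subgraph. The \emph{sensor graph} has the ordered pairs of distinct codewords as vertices, and joins $(\alpha,\beta)$ to $(\beta,\gamma)$ if $\alpha=\gamma$ or $\alpha\cap\gamma\not\subseteq\beta$. Write $\cC_i=\{\sigma\in\cC:i\in\sigma\}$.

We prove the two main results of Mulas and Tran \cite{MT} in the following form.

\begin{proposition}[Realizability]\label{prop:main}
A code $\cC$ is connected if and only if every $\cC_i$ is linked. In that case it has a finite realization in $\R^3$.
\end{proposition}

\begin{theorem}[Minimal embedding dimension]\label{thm:main}
Let $\cC$ be a connected code, and let $d^\ast(\cC)$ be the least dimension of a finite realization.
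\begin{enumerate}
\item The sensor graph is bipartite if and only if $\cC$ is the code of a tuple of intervals, with no condition on their endpoints. Moreover, $d^\ast(\cC)=1$ if and only if the sensor graph is bipartite and every $\cC_i\cap\cC_j$ is linked.
\item If $d^\ast(\cC)\neq1$, then $d^\ast(\cC)=2$ if and only if $\cC$ has a realization in $\R^3$ whose graph is finite and planar.
\item In all remaining cases, $d^\ast(\cC)=3$.
\end{enumerate}
\end{theorem}

This differs in two ways from \cite[Theorem 2]{MT}, which is false if read literally. First, the condition on $\cC_i\cap\cC_j$ is absent there. For the sensor graph, \cite{MT} refers to Rosen and Zhang \cite[Proposition 1.9 and Theorem 3.4]{RZ}. Their graph is the one defined above, namely McConnell's incompatibility graph \cite{McC}. It detects codes of arbitrary intervals, and Example~\ref{ex:line} shows that open or closed intervals require more.

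Second, \cite{MT} does not state that realizations are finite. With no restriction on realizations, part (2) fails whether or not planar graphs are allowed to be infinite (Examples~\ref{ex:K5} and~\ref{ex:ladder}). The restriction matters only for the planarity criterion: part (1) and the bound $d^\ast\leq3$ hold with or without it. We assume no regularity of the pieces. One gets the same $d^\ast$ from finite open, finite closed, or arbitrary compact realizations (Remark~\ref{rem:open}).

The proof in \cite{MT} builds the atoms first and recovers the fields from them. It redraws $\G(\cU)$ for dimension two, routes tubes between balls by induction for dimension three, and quotes dimension one. Balls and tubes appear earlier in \cite[Lemma 2.2]{CGIK}, and \cite{MT} attributes another characterization of connected codes to Jeffs \cite[Theorem 4.1]{Jeffs}. Our simplification is to build the fields from labelled sets that are \emph{allowed to overlap} when their labels are comparable. The union of a chain of codewords is its largest member, so overlaps never create a new codeword. A single formula, \eqref{eq:union} below, then gives realizability, the bound $d^\ast\leq 3$, and both directions of the planarity criterion. Dimension one reduces to sorting a tournament, and we prove it in full. Beyond elementary topology, the proof uses only that finite planar graphs have polygonal drawings and that their minors are planar.

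Several ingredients are known. The comparability of adjacent atoms and the idea of redrawing $\G(\cU)$ come from \cite{MT}; for the containment graph see also \cite[Section 2]{JLY}. Our skeletons are a variant of hypergraph supports \cite{JP}, and replacing regions by polygonal paths is standard for string graphs, which go back to \cite{Sinden}. Lemma~\ref{lem:order} is McConnell's theorem. We derive it from the usual pivoting proof that tournaments have Hamiltonian paths; McConnell and de Montgolfier \cite{MdM} use such pivoting to order the modules of a tournament. The idea of inserting the intersection of two neighbouring codewords between them is from \cite[Section 3.2]{RZ}.

\section{Proof of the main results}

\begin{definition}
A \emph{skeleton} of $\cC$ is a finite graph $G$ with a surjective labelling $\ell:V(G)\to\cC\setminus\{\emptyset\}$ such that neighbours have comparable labels and, for each $i\in[n]$, the vertices $v$ with $i\in\ell(v)$ induce a connected subgraph $G_i$.
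\end{definition}

The first lemma passes from sets to graphs, and the second passes back.

\begin{lemma}\label{lem:read}
Let $\cU$ be a realization of $\cC$.
\begin{enumerate}
\item[(a)] If $X\subseteq\bigcup_iU_i$ is connected, then $\{\sigma(x):x\in X\}$ is linked.
\item[(b)] If $\cU$ is finite, then $\G(\cU)$, labelled by codewords, is a skeleton of $\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $A_\sigma$ meets the closure of $A_\tau$, then $\sigma\subseteq\tau$ for open fields and $\tau\subseteq\sigma$ for closed fields. So adjacent subsets of atoms have comparable codewords. Also, a partition of a connected set into finitely many nonempty parts has a connected adjacency graph, because closure commutes with finite unions. Apply this to the partition of $X$ by the atoms for (a), and to the partition of $U_i$ into pieces for (b).
\end{proof}

Call a set \emph{polygonal} if it is a finite union of points and closed segments.

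\begin{lemma}\label{lem:build}
Let $G$ be a skeleton of $\cC$, and let $T_v\subseteq\R^d$, for $v\in V(G)$, be connected polygonal sets. Suppose that each $T_v$ has a point lying in none of the others, and that for $u\neq v$ the sets $T_u$ and $T_v$ meet exactly when $uv$ is an edge. Then the sets
\begin{equation}\label{eq:union}
V_i=\bigcup_{v:\ i\in\ell(v)}T_v
\end{equation}
form a finite realization $\cV$ of $\cC$. If $d=2$, then $\G(\cV)$ is planar.
\end{lemma}

\begin{proof}
Each $V_i$ is compact, and it is connected because $G_i$ is. The codeword of a point $x$ is the union of the labels $\ell(v)$ with $x\in T_v$. These labels form a chain, so their union is one of them or is empty, and hence lies in $\cC$. A point lying only in $T_v$ has codeword $\ell(v)$, and distant points have codeword $\emptyset$. Thus $\cV$ realizes $\cC$.

After cutting the segments, the $V_i$ are subgraphs of one finite graph $\Gamma$ drawn without crossings. Each piece is a union of vertices and open edges of $\Gamma$, so $\cV$ is finite. Subdivide every edge of $\Gamma$ once. The vertices in each piece now span a connected subgraph, and adjacent pieces are joined by an edge. So $\G(\cV)$ is a minor of the subdivision, which is planar if $d=2$.
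\end{proof}

Any crossing-free polygonal drawing of $G$ in $\R^d$ supplies such sets: cut each edge in two, and let $T_v$ consist of $v$ and the closed half-edges at $v$. We call these sets the \emph{stars} of the drawing.

\subsection{Proof of Proposition \ref{prop:main}}

If $\cU$ realizes $\cC$, then $\cC_i$ is linked by Lemma~\ref{lem:read}(a) with $X=U_i$. Conversely, if every $\cC_i$ is linked, then the containment graph is a skeleton. Put its vertices at distinct points of the curve $(t,t^2,t^3)$ and draw its edges straight. No four points of this curve are coplanar, by the Vandermonde determinant, so there are no crossings. Apply Lemma~\ref{lem:build} to the stars. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Proposition~\ref{prop:main} gives $d^\ast(\cC)\leq3$. It remains to treat the plane and the line, which we do in Propositions~\ref{prop:d2} and~\ref{prop:d1}.

\begin{proposition}\label{prop:d2}
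The following are equivalent.
\begin{enumerate}
\item[(a)] $\cC$ has a realization in $\R^3$ whose graph is finite and planar.
\item[(b)] $\cC$ has a planar skeleton.
\item[(c)] $\cC$ has a finite realization in $\R^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:read}(b) gives (a)$\Rightarrow$(b). Lemma~\ref{lem:build}, applied to the stars of a plane drawing, gives (b)$\Rightarrow$(c).

For (c)$\Rightarrow$(a), let $\cU$ be a finite realization in $\R^2$. Each piece $P$ lies in the open set
\[
\{x:\dist(x,P)<\dist(x,Q)\text{ for all pieces $Q\neq P$ not adjacent to $P$}\}.
\]
Let $K_P$ be the component of this set that contains $P$. For distinct pieces $P$ and $Q$, the open sets $K_P$ and $K_Q$ meet exactly when $P$ and $Q$ are adjacent. Mark a point $x_P$ in each piece $P$, and for each adjacent pair choose an unmarked point $y_{PQ}=y_{QP}\in K_P\cap K_Q$. A connected open subset of the plane stays polygonally connected when finitely many points are deleted. So $K_P$ contains a connected polygonal set $T_P$ that passes through $x_P$ and all the $y_{PQ}$, and avoids the other marked points. Lemma~\ref{lem:build}, applied to the skeleton $\G(\cU)$ and the sets $T_P$, gives a closed realization in $\R^2$ with a finite planar graph. Regarding $\R^2$ as a plane in $\R^3$ changes neither the code nor the graph.
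\end{proof}

Call an ordering of $\cC$ \emph{consecutive} if each $\cC_i$ forms a block of consecutive terms. Equivalently, $\alpha\cap\gamma\subseteq\beta$ whenever $\beta$ lies between $\alpha$ and $\gamma$.

\begin{lemma}[McConnell]\label{lem:order}
The sensor graph of $\cC$ is bipartite if and only if $\cC$ has a consecutive ordering.
\end{lemma}

\begin{proof}
Given a consecutive ordering, colour $(\alpha,\beta)$ red if $\alpha$ precedes $\beta$, and blue otherwise. If $(\alpha,\beta)$ and $(\beta,\gamma)$ have the same colour, then $\beta$ lies strictly between $\alpha$ and $\gamma$, so the two pairs are not joined.

Conversely, given a proper red--blue colouring, write $\alpha\to\beta$ if $(\alpha,\beta)$ is red. This defines a tournament on $\cC$. A set $M$ of vertices is a \emph{module} if, for each $\beta\notin M$, the arrows between $\beta$ and $M$ all point the same way. Each $\cC_i$ is a module: for $\alpha,\gamma\in\cC_i$ and $\beta\notin\cC_i$, both $(\alpha,\beta)$ and $(\gamma,\beta)$ are joined to $(\beta,\gamma)$, so they have the same colour.

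We show by induction that every finite tournament has a directed Hamiltonian path on which each module is a block. Pick a vertex $v$, and put $L=\{u:u\to v\}$ and $R=\{u:v\to u\}$. Take the path for $L$, then $v$, then the path for $R$; either path may be empty. A module that omits $v$ is a module of $L$ or of $R$, so it is a block. If a module $M$ contains $v$, then each $u\in L\setminus M$ points to all of $M$, so it cannot directly follow a member of $M$. Hence $M\cap L$ is a final segment of the path for $L$. By symmetry $M\cap R$ is an initial segment of the path for $R$, so $M$ is a block.
\end{proof}

\begin{proposition}\label{prop:d1}
A code $\cC$ is the code of a tuple of intervals if and only if it has a consecutive ordering. It has a realization in $\R$ if and only if, in addition, every $\cC_i\cap\cC_j$ is linked.
\end{proposition}

\begin{proof}
Given intervals with code $\cC$, choose one point in each nonempty atom. Reading their codewords from left to right gives a consecutive ordering. If the intervals are all open or all closed, then Lemma~\ref{lem:read}(a) with $X=U_i\cap U_j$ shows that $\cC_i\cap\cC_j$ is linked.

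Conversely, let $\sigma_1,\dots,\sigma_m$ be a consecutive ordering. The intervals $\bigcup_{k:\,i\in\sigma_k}[k,k+1)$ have code $\cC$. Suppose now that every $\cC_i\cap\cC_j$ is linked, and let $V_i$ be the convex hull of $\{k:i\in\sigma_k\}$. The codewords of these closed intervals are $\emptyset$, the $\sigma_k$, and the sets $\rho=\sigma_k\cap\sigma_{k+1}$. We must show that such a $\rho$ lies in $\cC$, and may assume $\rho\neq\emptyset$. Choose $i\in\rho$ whose block starts last and $j\in\rho$ whose block ends first. Then every member of $\cC_i\cap\cC_j$ contains $\rho$. This linked set includes $\sigma_k$ and $\sigma_{k+1}$, so it includes a comparable pair $\sigma_a,\sigma_b$ with $a\leq k<b$. The smaller of the two is $\sigma_a\cap\sigma_b$. It contains $\rho$, and it is contained in $\rho$ because the ordering is consecutive. Hence $\rho\in\cC$.
\end{proof}

Every realization in $\R$ is finite, so Lemma~\ref{lem:order} and Proposition~\ref{prop:d1} give part (1) of Theorem~\ref{thm:main}. Proposition~\ref{prop:d2} gives part (2), and the bound $d^\ast\leq3$ gives part (3). \qed

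\medskip

The proof is complete. The remarks and examples that follow explain the form of the statement.

\begin{remark}[Open and compact fields]\label{rem:open}
Every compact realization $\cU$, finite or not, yields a finite open realization in the same dimension. Since all the realizations constructed above are compact, $d^\ast$ may be defined equally by finite open, finite closed, or arbitrary compact realizations.

To see this, use the maximum norm. Fix $p_\sigma\in A_\sigma$ for each $\sigma\in\cC$, and take $\varepsilon>0$ smaller than every $\dist(p_\sigma,U_j)$ with $j\notin\sigma$. Let $r(x)>0$ be the minimum of $\varepsilon$ and the numbers $\dist(x,U_j)$ with $j\notin\sigma(x)$. Let $B_x$ be the open cube of radius $r(x)/2$ about $x$. If $B_x$ meets $B_y$ and $r(x)\geq r(y)$, then $\|x-y\|<r(x)$, so $\sigma(y)\subseteq\sigma(x)$. By compactness there is a finite set $F$ such that $V_i=\bigcup_{x\in F\cap U_i}B_x$ contains $U_i$ for every $i$. The $V_i$ are open and connected. Their codewords lie in $\cC$ by the chain argument of Lemma~\ref{lem:build}, and each $p_\sigma$ keeps its codeword. Their atoms are finite unions of products of intervals, so there are finitely many pieces.
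\end{remark}

\begin{remark}[Why a planar realization is redrawn]
The proof of \cite[Proposition 10]{MT} takes the graph of a realization in $\R^2$ to be planar. This can fail even for finite compact realizations. Let $I=\{0\}\times[-1,1]$. For $k=1,2,3$, let $U_k$ be the union of $I$ and the curve $y=\sin(1/x)+kx$, $0<x\leq1$, and let $U_4=\{(0,0)\}$. Each of the three curves is adjacent to each of the three pieces in $I$, so $\G(\cU)$ contains $K_{3,3}$.
\end{remark}

\begin{example}[A bipartite sensor graph with $d^\ast=2$]\label{ex:line}
Let
\[
\cC=\{\emptyset,1,123,124,2\}.
\]
The displayed ordering is consecutive, so the sensor graph is bipartite. But $\cC_1\cap\cC_2=\{123,124\}$ is not linked, so there is no realization in $\R$. The containment graph is a $4$-cycle and a skeleton, so $\cC$ is connected and $d^\ast(\cC)=2$. The same obstruction is used in \cite[Section 2.1]{CGIK} to show that $\cC\cup\{3,4\}$ is not convex.
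\end{example}

\begin{example}[An infinite planar graph with no planar realization]\label{ex:K5}
Take one neuron for each vertex $v$ and each edge $e$ of $K_5$. Let $\cC$ consist of $\emptyset$, the singletons, and the pairs $\{v,e\}$ with $v\in e$. This is the classical obstruction from string graphs \cite{Sinden}. To realize it, draw $K_5$ in $\R^3$ with straight edges and no crossings. Let $U_e$ be the closed middle third of $e$, and let $U_v$ be the union of the four closed outer thirds at $v$.

There is no realization in $\R^2$, finite or not. Indeed, disjoint fields of a realization are never adjacent. So the construction in Proposition~\ref{prop:d2} applies with fields in place of pieces and intersection in place of adjacency. It gives connected polygonal sets $T_v,T_e$ in the plane, where the only pairs that meet are $T_v,T_e$ with $v\in e$. Their union is a plane graph with a $K_5$ minor, which is impossible. In particular $d^\ast(\cC)=3$.\footnote{The code of all subsets of $[5]$ of size at most two is said in \cite[Example 11]{MT} to have $d^\ast=3$. In fact five lines in general position in the plane realize it; see also \cite[Proposition 3.1]{sparse}.}

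Now modify the realization in $\R^3$. For each $v\in e$, let $p_1$ be the common point of $U_v$ and $U_e$. Choose distinct points $p_1,p_2,\dots$ of $U_e$ converging monotonically to a point $q$ very close to $p_1$. Add to $U_v$ the point $q$ and, for each $k$, a semicircle from $p_k$ to $p_{k+1}$. The fields remain compact and connected, and the code is unchanged. The piece $\{q\}$ is adjacent only to the central piece of $U_e$. Thus the graph has ten components that are paths, and five that consist of a vertex with four infinite chains of $4$-cycles attached. This infinite graph is planar.
\end{example}

\begin{example}[A planar realization with no finite planar graph]\label{ex:ladder}
Connectedness constraints can force infinitely many components, as shown for topological logics in \cite{KNPZ}. Here is a code with this behaviour. Let $U_s,U_w,U_t$ be the rays $[0,\infty)\times\{y\}$ for $y=1,0,-1$ respectively. Let $U_m$ be the union of $U_s$, $U_t$ and the left half of the unit circle. For integers $k\geq0$ put
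\[
u_k=\{k\}\times[0,1],\qquad d_k=\{k\}\times[-1,0],\qquad h_k=U_w\cap([k-1,k]\times\{0\}).
\]
For $j\in\mathbb{Z}/3$, with unions over $k\equiv j\pmod 3$, put
\[
U_{a_j}=U_s\cup\bigcup u_k,\qquad U_{b_j}=U_t\cup\bigcup d_k,\qquad U_{c_j}=U_s\cup\bigcup(u_k\cup h_k).
\]
These thirteen closed connected sets realize a code $\cC$ in $\R^2$. Its nonempty codewords are
\[
\{s,m,a_0,a_1,a_2,c_0,c_1,c_2\},\qquad\{t,m,b_0,b_1,b_2\},\qquad\{m\},
\]
and, for each $j$, the four codewords \emph{of type $j$}:
\[
\xi_j=\{w,a_j,b_j,c_j,c_{j+1}\},\qquad\{a_j,c_j\},\qquad\{b_j\},\qquad\{w,c_{j+1}\}.
\]

Let $G$ be any skeleton of $\cC$. The disjoint connected subgraphs $G_s$ and $G_t$ are joined in $G_m$ by a path whose inner vertices have label $\{m\}$. Consider the subgraph induced by the vertices with labels of type $j$, and call a component of it a \emph{$j$-cluster} if it contains a vertex labelled $\xi_j$. From such a vertex, follow paths to $G_s$ in $G_{a_j}$, to $G_t$ in $G_{b_j}$, and to $G_s$ in $G_{c_{j+1}}$. Neighbours have comparable labels, so these paths first leave the cluster at a vertex of $G_s$, a vertex of $G_t$, and a vertex labelled $\xi_{j+1}$, respectively. Hence every $j$-cluster has an edge to $G_s$, to $G_t$, and to a $(j+1)$-cluster. As $G$ is finite, there is a cycle of at least three clusters. Together with $G_s$ and $G_t$ it gives a $K_5$ minor.

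So $\cC$ has no planar skeleton. By Lemma~\ref{lem:read}(b), no realization of $\cC$ has a finite planar graph, although $\cC$ has a realization in $\R^2$.
\end{example}

\end{document}
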